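# Generalized Scalings with Rational Exponents Are Matrix Scalings

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Rothblum showed that the classical matrix scaling problems are instances of a single problem: given a matrix $C$, a vector $b$, and a positive vector $a$, find $a'_j=a_j\prod_k u_k^{C_{kj}}$ with $Ca'=b$. We study the converse. An *embedding* distributes each $a_j$, in fixed proportions, over cells of an array, so that for all $a$ and $b$ the solution is distributed in the same way. We show that $C$ embeds in the problem of finding a diagonal similarity with prescribed differences between row and column sums if and only if its row space is rational. For $b=0$ this is ordinary matrix balancing. A matrix of rank $m$ embeds in a three-dimensional scaling problem if and only if its row space is rational and contains the all-ones vector. The format $N\times N\times m$ then suffices, and in general no side can be shorter than $m$. Square matrices may require exponential size. For integer matrices whose row space contains the all-ones vector, twelve-dimensional arrays of subexponential size suffice.

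## 1. INTRODUCTION

Let $C\in R^{m\times n}$ have columns $c_1,\dots,c_n$. We write $x\gg0$ if all coordinates of $x$ are positive, and $u^c=\prod_k u_k^{c_k}$ for $u\gg0$ and $c\in R^m$. Given $a\gg 0$ and $b\in R^m$, the *generalized scaling problem* asks for a vector $a'$ such that, for some $u\gg0$,

$$a'_j=a_ju^{c_j}\quad(j=1,\dots,n),\qquad Ca'=b. \tag{1}$$

Extending work of Darroch and Ratcliff (1972) and Bapat and Raghavan (1989), Rothblum (1989, Theorems 2–4) proved that $a'$ exists if and only if $Cx=b$ for some $x\gg0$, and that $a'$ is then unique. We denote it by $S_C(a,b)$. He also proved that $Ca'$ can be brought arbitrarily close to $b$ if and only if $Cx=b$ for some $x\geqslant0$.

Three examples motivated this formulation. In each, the coordinates of $a$ are the nonzero entries of a nonnegative array.

The first is the *$(D,E)$-problem*: find positive diagonal matrices $D$ and $E$ for which $DAE$ has given row and column sums.

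The second is the *$(D,D^{-1})$-problem*: find a positive diagonal $D$ for which the row sums of $DAD^{-1}$ exceed the corresponding column sums by given amounts. Rothblum takes these amounts to be zero, which is the matrix balancing problem of Eaves, Hoffman, Rothblum, and Schneider (1985). We allow arbitrary amounts.

The third is the *$d$-dimensional problem*: multiply each slice of a $d$-dimensional array by a positive number so as to obtain given one-dimensional margins.

We ask how much more general (1) is than these examples. The second, in particular, looks very special, because its constraint matrix is the incidence matrix of a directed graph. We will see that it nevertheless contains every problem (1) with rational exponents.

To illustrate, take $C=(1,-1,2)$, so that (1) reads $a_1u-a_2u^{-1}+2a_3u^2=b$. Let

$$A(x)=\frac14\begin{pmatrix}0&x_2&0&0\\ x_1&0&2x_2&0\\ 2x_3&2x_1&0&x_2\\ 0&2x_3&x_1&0\end{pmatrix},\qquad D=\operatorname{diag}(1,u,u^2,u^3).$$

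Then $DA(a)D^{-1}=A(a')$. The row sums of $A(x)$ minus its column sums are $\frac14(x_1-x_2+2x_3)(-1,-1,1,1)$. Hence $A(S_C(a,b))$ solves the $(D,D^{-1})$-problem for $A(a)$ with differences $\frac b4(-1,-1,1,1)$. Although that problem allows any positive diagonal matrix, a geometric progression solves it for all $a$ and $b$.

The general definition follows this pattern. A *splitting* is a nonnegative matrix $P\in R^{p\times n}$ with column sums one and exactly one nonzero entry in each row. We say that $P$ *embeds* $C$ in $H\in R^{q\times p}$ if there is a matrix $Q$ such that

$$S_H(Pa,Qb)=P\,S_C(a,b) \tag{2}$$

whenever the right side exists. We say that $C$ embeds in one of the three problems if it embeds in the constraint matrix of that problem for some pattern of nonzero cells. Finally, $C$ is *rational* if its row space has a rational basis, and *homogeneous* if its row space contains $\mathbf 1=(1,\dots,1)$.

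Theorems 2 and 3 show that the matrices which embed in the second example are exactly the rational ones, and that those which embed in the third are exactly the rational homogeneous ones. Theorem 4 gives lower bounds on the size of the arrays and shows that the first example is not universal. Theorem 5 shows that, in the homogeneous case, the exponential size forced on square matrices can be avoided in dimension twelve. The negative results concern embeddings in the sense of (2), and not approximate or nonlinear reductions.

We have not found this question in the literature on scaling, for which see Idel (2016). The nearest universality theorem is due to De Loera and Onn (2006), who represent every rational polytope, in polynomial time, as a face of a three-dimensional transportation polytope. Their representation preserves the feasible set. It also introduces complementary variables of the form $U-x_j$, which alter the scaling problem. Franks and Reibke (2021) construct particular three-dimensional arrays whose scalings behave much worse than those of matrices.

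Several of our tools are borrowed. Splittings are the congruent embeddings of Chentsov (1982). Lattice graphs whose arcs are the columns of $C$ are standard in integer programming; see Eisenbrand and Weismantel (2020). We weight these arcs by box splines, whose properties in Lemma 1 go back to de Boor and Höllig (1982). The same averaging underlies the theorem of Godefroy and Kalton (2003) that lifts a separable Banach space isometrically into its transportation cost space. Haller (2026) recently showed that every polyhedral normed space embeds isometrically in the transportation cost space of a finite metric space. For absolute value costs, Corollary 1 and Theorem 2 give a statement of that kind, for which we claim no novelty. Theorem 5 uses the decoding identity of Efremenko (2012).

## 2. CHARACTERIZATION, EXISTENCE, AND SIZE OF EMBEDDINGS OF THE GENERALIZED SCALING PROBLEM

We call the rows of a splitting $P$ *cells*. The nonzero entry in row $\gamma$ is the *weight* $w_\gamma$ of the cell, and the column containing it is the *type* $\tau(\gamma)$. Let $T$ be the matrix that adds up the cells of each type, $(Ty)_j=\sum_{\tau(\gamma)=j}y_\gamma$. Then $TP=I$, so $T$ recovers $S_C(a,b)$ from (2). Unit vectors are denoted by $e_k$.

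Although (2) is a nonlinear identity, it can be tested by linear algebra.

THEOREM 1 (Characterization). *Let $C\in R^{m\times n}$ and $H\in R^{q\times p}$, and let $P\in R^{p\times n}$ be a splitting. Then the following are equivalent:*

(a) *$P$ embeds $C$ in $H$;*

(b) *there are matrices $Q$ and $F$ with $HP=QC$ and $FH=CT$;*

(c) *$P(\ker C)\subseteq\ker H$ and $T(\ker H)\subseteq\ker C$.*

*Proof.* (a) ⇒ (c): For $x\gg0$ we have $S_C(x,Cx)=x$, so (2) gives $HPx=QCx$. Thus $HP=QC$, and the first inclusion follows.

Next fix $z\in R^m$ and put $x_j=\exp(z^Tc_j)$. Then $x=S_C(\mathbf 1,Cx)$, so $Px$ is an $H$-scaling of $P\mathbf 1$. Taking logarithms shows that $z^TCT$ lies in the row space of $H$. Hence $z^TCTy=0$ for all $y\in\ker H$ and all $z$, which is the second inclusion.

(c) ⇒ (b): The inclusions say that $\ker C\subseteq\ker HP$ and $\ker H\subseteq\ker CT$. So $HP$ factors through $C$, and $CT$ factors through $H$.

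(b) ⇒ (a): Let $a'$ and $u$ satisfy (1). Let $f_1,\dots,f_q$ be the columns of $F$ and put $\tilde u_i=u^{f_i}$. If $h_\gamma$ is the column of $H$ belonging to the cell $\gamma$, then

$$\tilde u^{h_\gamma}=u^{Fh_\gamma}=u^{c_{\tau(\gamma)}}.$$

Thus $Pa'$ is an $H$-scaling of $Pa$. Also $HPa'=Qb$, and uniqueness gives (2). ∎

We call $f_i$ the *label* of row $i$ of $H$. The proof shows that the new multipliers are monomials in the old ones, with the labels as exponents.

COROLLARY 1. *Suppose that $P$ embeds $C$ in $H$, and let $b$ lie in the range of $C$.*

(a) *If $H$ is rational, so is $C$. Further, $C$ is homogeneous if and only if $H$ is.*

(b) *The problem with data $(C,a,b)$ is solvable, exactly or approximately, if and only if the problem with data $(H,Pa,Qb)$ is solvable in the same sense.*

(c) *For all convex functions $\theta_j:R\to R\cup\{+\infty\}$,*

$$\inf_{Cx=b}\ \sum_j\theta_j(x_j)=\inf_{Hy=Qb}\ \sum_\gamma w_\gamma\,\theta_{\tau(\gamma)}(y_\gamma/w_\gamma).$$

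*Proof.* Theorem 1(c) and $TP=I$ give $\ker C=T(\ker H)$. Since $T$ is an integer matrix that preserves the sum of the coordinates, (a) follows.

Choose $x^0$ with $Cx^0=b$. If $Hy=Qb$, then $y-Px^0\in\ker H$, and so $CTy=b$. Thus $P$ and $T$ map the two affine solution sets into each other. Both preserve positivity and nonnegativity, so (b) follows from Rothblum's criteria. In (c), the map $P$ preserves the objective, and $T$ does not increase it, by Jensen's inequality. ∎

Embeddings can be composed, and matrices with the same row space embed in each other with $P=I$. Equal columns of $C$ receive equal multipliers in (1), so they can be merged by adding the corresponding coordinates of $a$. *From now on we therefore assume that $C$ has rank $m$ and distinct columns.*

We turn to the second example. Let $\nu(C)$ be the sum of the absolute values of the $m\times m$ minors of $C$. It equals the volume of the zonotope $Z=\{Ct:t\in[0,1]^n\}$ [Shephard (1974)].

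LEMMA 1. *Let $C$ be an integer matrix that retains rank $m$ when any one column is deleted. Then there are a set $V\subset\mathbb Z^m$ with $|V|\leqslant\nu(C)$ and probability distributions $w_1,\dots,w_n$ on $\mathbb Z^m$ such that $w_j(v)>0$ implies $v,\,v+c_j\in V$, and*

$$\sum_{j=1}^n x_j\,[w_j(v-c_j)-w_j(v)]=0\qquad\text{for all } x\in\ker C,\ v\in\mathbb Z^m. \tag{3}$$

*Proof.* Let $t_1,\dots,t_n$ be independent and uniform on $[0,1]$. Put $Y=\sum_l t_lc_l$ and $Y_j=Y-t_jc_j$, and let $Z_j$ be the range of $Y_j$. Then $Z_j$ and $Z_j+c_j$ are contained in $Z$. By the rank assumption, $Y_j$ has a density $\phi_j$ (a box spline), which we take to vanish outside $Z_j$.

If $k\in\mathbb Z^m\setminus\{0\}$, then $k^Tc_l$ is a nonzero integer for some $l\neq j$, and hence $\mathbb E\exp(2\pi i\,k^TY_j)=0$. So $Y_j$ is uniform modulo $\mathbb Z^m$, that is,

$$\sum_{v\in\mathbb Z^m}\phi_j(\xi+v)=1\qquad\text{for almost all }\xi. \tag{4}$$

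For a smooth, compactly supported function $\psi$, integration over $t_j$ gives

$$\int\psi(y)\,[\phi_j(y-c_j)-\phi_j(y)]\,dy=\mathbb E[\psi(Y_j+c_j)-\psi(Y_j)]=c_j^T\,\mathbb E\nabla\psi(Y).$$

The vector $\mathbb E\nabla\psi(Y)$ does not depend on $j$. Consequently, for each $x\in\ker C$,

$$\sum_jx_j\,[\phi_j(y-c_j)-\phi_j(y)]=0\qquad\text{for almost all }y. \tag{5}$$

Fix a basis of $\ker C$. For almost every $\xi\in[0,1)^m$, equation (4) holds for all $j$, and (5) holds for all basis vectors $x$ and all $y\in\xi+\mathbb Z^m$. The cardinality of $V_\xi=\{v\in\mathbb Z^m:\xi+v\in Z\}$ has mean $\nu(C)$ over $\xi\in[0,1)^m$, so it is at most $\nu(C)$ on a set of positive measure. Choose $\xi$ with all these properties, and put $V=V_\xi$ and $w_j(v)=\phi_j(\xi+v)$. ∎

THEOREM 2 (Square matrices). *The following are equivalent:*

(a) *$C$ embeds in a $(D,D^{-1})$-problem;*

(b) *$C$ is rational.*

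*Further, if $C$ satisfies the assumptions of Lemma 1, the square matrix can be chosen with side at most $\nu(C)$.*

*Proof.* (a) ⇒ (b): This follows from Corollary 1(a).

(b) ⇒ (a): We may take $C$ to be an integer matrix. Suppose first that Lemma 1 applies. In a square array indexed by $V$, give the cell $(v+c_j,v)$ type $j$ and weight $w_j(v)$ whenever this weight is positive. As the columns of $C$ are distinct, no cell receives two types, and we obtain a splitting $P$.

Let $H$ compute row sums minus column sums. Its column for the cell $(v+c_j,v)$ is $e_{v+c_j}-e_v$, so the labels $f_v=v$ satisfy $FH=CT$. The left side of (3) is $(HPx)_v$. Hence $\ker C\subseteq\ker HP$, so $HP=QC$ for some $Q$, and Theorem 1 applies.

In general, append to $C$ the column $-c_j$ for each $c_j$ that is not in the span of the other columns. The enlarged matrix has distinct columns and satisfies the assumptions of Lemma 1. Embed it, and discard the cells of the added types. The identities in Theorem 1(b) hold column by column, so they remain valid. ∎

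If $b=0$, then $Qb=0$. Every rational problem with zero right side is therefore a balancing problem in the original sense.

Up to a scalar factor, the same is true of the first and third examples when the margins are rational. Indeed, let $C$ be integer and homogeneous, let $b$ be rational, and let $a'$ and $u$ satisfy (1). The total $\sigma=\sum_ja'_j$ is determined by $b$ and is rational. The matrix $C^0$ with columns $c_j-b/\sigma$ is rational, and

$$S_{C^0}(a,0)=u^{-b/\sigma}a'.$$

Thus a solvable problem with rational margins, for an array of any dimension, can be solved by balancing one square matrix and normalizing the total.

For the third example we restate Theorem 1 in probabilistic terms.

LEMMA 2. *Let $G$ be a homogeneous matrix, of any rank, with distinct columns. Then $G$ embeds in a $d$-dimensional problem with index sets $V_1,\dots,V_d$ if and only if there are vectors $f_t(\iota)$ and affine functions $\ell_{t\iota}$, for $1\leqslant t\leqslant d$ and $\iota\in V_t$, with the following property. For every column $g$ of $G$ there is a random cell $(I_1,\dots,I_d)\in V_1\times\dots\times V_d$ such that*

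$$\sum_{t=1}^d f_t(I_t)=g\quad\text{and}\quad \Pr(I_t=\iota)=\ell_{t\iota}(g)\ \text{ for all } t,\iota. \tag{6}$$

*Proof.* Identify each column of a splitting $P$ with the distribution of a random cell. The first condition in (6) says that $FH=GT$. As the columns of $G$ are distinct, it also prevents two of them from sharing a cell. As $G$ is homogeneous, every affine function agrees with a linear one on its columns. So the second condition says that $HP=QG$ for some $Q$. Now apply Theorem 1. ∎

THEOREM 3 (Three-dimensional arrays). *The following are equivalent:*

(a) *$C$ embeds in a three-dimensional problem of format $N\times N\times m$ for some $N$;*

(b) *$C$ embeds in a $d$-dimensional problem for some $d$;*

(c) *$C$ is rational and homogeneous.*

*Further, if $C$ is a nonnegative integer matrix with all column sums equal to $L$, one can take $N\leqslant(2nL^2+1)^{m-1}$, with third margin $b/L$.*

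*Proof.* (a) ⇒ (b) is trivial.

(b) ⇒ (c): The constraint matrix of an array is integer, and its rows for any one direction add up to $\mathbf 1$. Apply Corollary 1(a).

(c) ⇒ (a): Choose an integer basis $\mathbf 1,y_1,\dots,y_{m-1}$ of the row space. After adding multiples of $\mathbf 1$, each $y_k$ is nonnegative. Replace $\mathbf 1$ by $L\mathbf 1-\sum_ky_k$ for a large integer $L$. This reduces the proof to the case described in the last sentence of the theorem.

Write $c_j=e_{k(j,1)}+\dots+e_{k(j,L)}$ and define

$$R_j(s)=\sum_{r=1}^s\bigl(c_j-Le_{k(j,r)}\bigr),\qquad s=0,\dots,L.$$

This is a closed walk, since $R_j(0)=R_j(L)=0$. Let $s_1,\dots,s_n$ be independent and uniform on $\{1,\dots,L\}$. To column $j$ assign the random cell

$$I_1=\sum_{l=1}^nR_l(s_l),\qquad I_2=R_j(s_j-1)+\sum_{l\neq j}R_l(s_l),\qquad I_3=k(j,s_j).$$

Then $I_1-I_2+Le_{I_3}=c_j$, which is the first condition in (6).

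The distribution of $I_1$ does not depend on $j$. Because the walk is closed, $R_j(s_j-1)$ and $R_j(s_j)$ are equally distributed, so $I_2$ has the same distribution as $I_1$. Finally, $\Pr(I_3=k)=C_{kj}/L$. Hence the second condition holds, and the third margin is $b/L$.

The values of $I_1$ are integer vectors with coordinate sum zero and coordinates in $[-nL^2,nL^2]$. This gives the bound on $N$. ∎

The second example, although not homogeneous, is also covered up to a scalar factor. If a row of ones is appended to $C$, the solution for the right side $(0,1)$ is $S_C(a,0)$ divided by its total.

We next show that the bound $\nu(C)$ in Theorem 2 and the side $m$ in Theorem 3 cannot in general be lowered. A *circuit* of $C$ is a nonzero vector in $\ker C$ of minimal support whose coordinates are integers with greatest common divisor one.

THEOREM 4 (Lower bounds).

(a) *If $C$ embeds in a $(D,D^{-1})$-problem of side $N$, then $N\geqslant\|g\|_1$ for every circuit $g$ of $C$. In particular, if $C$ is an integer $m\times(m+1)$ matrix whose maximal minors are nonzero and have greatest common divisor one, the least possible side is exactly $\nu(C)$.*

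(b) *Let $m\geqslant2$, and let the columns of $C$ be all nonnegative vectors in $\mathbb Z^m$ with coordinate sum $3$. If $C$ embeds in a three-dimensional problem, then all three sides are at least $m$. In particular, $C$ does not embed in any $(D,E)$-problem.*

*Proof.* (a) Regard the cells as arcs of a directed graph on $N$ vertices. Then $Pg$ is a nonzero circulation. After the arcs on which it is negative are reversed, its support contains a directed cycle with at most $N$ arcs. The signed incidence vector $y$ of this cycle lies in $\ker H$, and each nonzero $y_\gamma$ equals the sign of $g_{\tau(\gamma)}$.

No cancellation occurs in $Ty$. So $Ty$ is a nonzero integer vector in $\ker C$ with support contained in that of $g$, and it must be an integer multiple of $g$. Hence

$$N\geqslant\|y\|_1=\|Ty\|_1\geqslant\|g\|_1.$$

In the special case, the signed maximal minors form a circuit of norm $\nu(C)$, and Theorem 2 attains this side.

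(b) Use the notation of Lemma 2, and suppose that, say, $|V_3|<m$. The requirement that $z^Tf_3(\iota)$ be independent of $\iota$ imposes at most $m-2$ linear conditions on $z\in R^m$. So it holds for some $z$ with two unequal coordinates $z_k\neq z_l$. Call the common value $\eta$.

For a column $c$, with random cell $(I_1,I_2,I_3)$, put

$$\alpha(c)=\mathbb E\exp\bigl(-z^Tf_1(I_1)\bigr),\qquad \beta(c)=\mathbb E\exp\bigl(z^Tf_2(I_2)+\eta\bigr).$$

By (6), $\alpha$ and $\beta$ are affine functions of $c$, and $\beta(c)=\exp(z^Tc)\,\alpha(c)$. Also $\alpha>0$ on the columns.

Restrict attention to the four columns $se_k+(3-s)e_l$, $s=0,1,2,3$. There $\alpha=\alpha_0+\lambda s$, and $\rho^s(\alpha_0+\lambda s)$ is affine in $s$, where $\rho=\exp(z_k-z_l)\neq1$. The vanishing of its second differences gives

$$(\rho-1)^2(\alpha_0+\lambda s)+2\rho(\rho-1)\lambda=0,\qquad s=0,1.$$

Subtraction gives $\lambda=0$, and then $\alpha_0=0$, a contradiction. The last assertion follows because a $(D,E)$-problem is a three-dimensional problem with $|V_3|=1$. ∎

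For example, let $m\geqslant 2$ and let $C$ be the matrix of the equations $x_{k+1}=2x_k$ for $1\leqslant k<m$, together with $x_0+\dots+x_m=0$. Up to sign, its maximal minors are $2^m-1,1,2,\dots,2^{m-1}$. This matrix is homogeneous and has entries of absolute value at most $2$. Yet the smallest $(D,D^{-1})$-problem in which it embeds has side $2^{m+1}-2$.

Our last result shows that arrays of a fixed higher dimension can be much smaller. It uses the following theorem of Grolmusz (2000), in the form given by Efremenko (2012). For every $s\geqslant3$ there are an integer $h=\exp O(\sqrt{\log s\log\log s})$ and vectors $v_1,\dots,v_s\in\mathbb Z_6^h$ such that, modulo $6$,

$$\langle v_k,v_k\rangle=0,\qquad \langle v_l,v_k\rangle\in\{1,3,4\}\quad(l\neq k). \tag{7}$$

THEOREM 5 (Subexponential size). *Let $C$ be a homogeneous integer matrix with entries of absolute value less than $2^\beta$, where $\beta$ is a positive integer, and let $s=mn\beta\geqslant3$. Then $C$ embeds in a twelve-dimensional problem all of whose sides are at most*

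$$\exp\exp O\bigl(\sqrt{\log s\log\log s}\bigr)=\exp\bigl(s^{o(1)}\bigr).$$

*Proof.* We first make the columns sparse by binary expansion, as De Loera and Onn (2006) do. Write $C_{kj}=\sum_{r=0}^{\beta-1}\delta_{jkr}2^r$ with $\delta_{jkr}\in\{0,\pm1\}$. Let $P$ have the $s$ cells $(j,k,r)$, where $(j,k,r)$ has type $j$ and weight $2^r/[m(2^\beta-1)]$. Order the cells of each type by nondecreasing weight. Let $G$ be the matrix of the equations

$$\sum_{j,r}\delta_{jkr}\,y_{jkr}=0\quad(k=1,\dots,m),\qquad y_{\gamma'}-\frac{w_{\gamma'}}{w_\gamma}\,y_\gamma=0,$$

where $\gamma,\gamma'$ range over consecutive cells of the same type.

The second group of equations says that $y=Px$ for some $x$, and the first then says that $Cx=0$. So $\ker G=P(\ker C)$, and $C$ embeds in $G$ by Theorem 1(c). By Corollary 1, $G$ is homogeneous.

Columns of $G$ of different types are distinct because $FG=CT$. Columns of the same type differ in the second group of equations. Each ratio $w_{\gamma'}/w_\gamma$ is $1$ or $2$, so each column has $l_1$ norm at most $4$. There are $m+s-n\leqslant s$ rows, and we add zero rows to have exactly $s$. It suffices to embed $G$.

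We need two ingredients. The first is Efremenko's identity. Let $\zeta$ be a primitive sixth root of unity, and let $p(X)=\sum_{i=0}^3p_iX^i$ be the complex polynomial with $p(1)=1$ and $p(\zeta)=p(\zeta^3)=p(\zeta^4)=0$. For $\omega\in\mathbb Z_6^h$, define $\Phi(\omega)\in\mathbb C^s$ by $\Phi(\omega)_l=\zeta^{\langle v_l,\omega\rangle}$. Then

$$\zeta^{-\langle v_k,\omega\rangle}\sum_{i=0}^3p_i\,\Phi(\omega+iv_k)=e_k. \tag{8}$$

Indeed, coordinate $l$ of the left side is $\zeta^{\langle v_l-v_k,\omega\rangle}p(\zeta^{\langle v_l,v_k\rangle})$, and (7) applies.

The coefficient $\zeta^{-\langle v_k,\omega\rangle}$ in (8) varies, whereas (6) allows only plain sums of labels. The second ingredient absorbs this coefficient. Let $\Omega=\{0,1,\zeta,\dots,\zeta^5\}^4\subset\mathbb C^4$. In the real basis $1,\zeta$ of $\mathbb C$, the points of $\Omega$ have integer coordinates. Apply Theorem 3 and Lemma 2 to the fixed matrix with columns $(1,\alpha)$, $\alpha\in\Omega$. We obtain, for each $\alpha\in\Omega$, a random triple $(J_1,J_2,J_3)$ with

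$$\lambda_1(J_1)+\lambda_2(J_2)+\lambda_3(J_3)=\alpha,\qquad \Pr(J_t=\iota)=\ell_{t\iota}(\alpha). \tag{9}$$

Here the $J_t$ range over sets of constant size, the labels $\lambda_t(\iota)$ lie in $\mathbb C^4$, and the functions $\ell_{t\iota}$ are affine over $R$.

Now let $g$ be a column of $G$. Write $g=\sum_{r=1}^4\varepsilon_re_{k_r}$ with $\varepsilon_r\in\{0,\pm1\}$, and put the four terms in uniformly random order. Independently, choose $\omega_1,\dots,\omega_4$ independent and uniform in $\mathbb Z_6^h$. Put

$$\alpha_r=\varepsilon_r\zeta^{-\langle v_{k_r},\omega_r\rangle},\qquad W^{(i)}=(\omega_r+iv_{k_r})_{r=1}^4\quad(i=0,1,2,3).$$

Then $\alpha\in\Omega$. Given all these choices, draw $(J_1,J_2,J_3)$ as in (9).

The twelve directions of the array are the pairs $(i,t)$ with $0\leqslant i\leqslant3$ and $1\leqslant t\leqslant3$. The random cell of $g$ has index $(W^{(i)},J_t)$ in direction $(i,t)$. In that direction, the label of an index $(W,\iota)$ is

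$$\operatorname{Re}\Bigl[p_i\sum_{r=1}^4\lambda_t(\iota)_r\,\Phi(W_r)\Bigr].$$

Summing over $t$ with (9), and then over $i$ with (8), shows that the twelve labels add up to $\sum_r\varepsilon_re_{k_r}=g$.

It remains to check the margins. For each $i$, the vector $W^{(i)}$ is uniform and independent of the random order. Since $\langle v_k,v_k\rangle=0$, we have $\alpha_r=\varepsilon_r\zeta^{-\langle v_{k_r},W^{(i)}_r\rangle}$. Averaging over the order gives

$$\mathbb E\bigl[\alpha_r\mid W^{(i)}=W\bigr]=\frac14\sum_{k=1}^s g_k\,\zeta^{-\langle v_k,W_r\rangle},$$

which is linear in $g$. As $\ell_{t\iota}$ is affine,

$$\Pr\bigl(W^{(i)}=W,\ J_t=\iota\bigr)=6^{-4h}\,\ell_{t\iota}\bigl(\mathbb E[\alpha\mid W^{(i)}=W]\bigr)$$

is affine in $g$. Lemma 2 now embeds $G$ in an array with sides $O(6^{4h})$. ∎

Codes arise from every such construction. Suppose that the matrix with columns $(1,\pm e_k)$, $k=1,\dots,m-1$, embeds in a $d$-dimensional problem, and encode $z\in R^{m-1}$ by the inner products of $(0,z)$ with the labels. By (6), $z_k$ is the sum of the $d$ symbols selected by the random cell of $(1,e_k)$. The symbol $(t,\iota)$ is read with probability at most

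$$\ell_{t\iota}(1,e_k)+\ell_{t\iota}(1,-e_k)=2\ell_{t\iota}(1,0),$$

and this bound does not depend on $k$. After symbols are repeated roughly in proportion to these bounds, one has a real linear $d$-query smooth code in the sense of Katz and Trevisan (2000). We have not determined the least size of an embedding in any fixed dimension $d\geqslant3$, nor whether Theorem 5 holds with three in place of twelve.
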